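# The cost of not centering: tight iteration bounds for primal-dual affine scaling and path following

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every step of a feasible primal-dual interior-point method splits into a classical affine scaling step and a centering step. We determine how the number of iterations $K$ depends on the total amount of centering $B$. The runs considered reduce the duality gap by a factor $e^{-L}$, while the ratio of the complementarity products and the centering per step stay bounded. For large $n$ and $1\le L\le 2^{c\sqrt n}$ we construct a linear program with $n$ variables on which every such run from a given central point, however its steps are chosen, has
$$K=\Omega\Big(\sqrt n\,L+\frac{nL^2}{1+B}\Big).$$
A matching run exists from any central point of any linear or semidefinite program. In the same range of $L$, no choice of a common primal-dual steplength that respects the usual neighbourhood improves the $O(nL)$ bounds of the Dikin-type and long-step path following methods. The same holds for the $O(\tau_0nL^2)$ bound of classical primal-dual affine scaling, where $\tau_0$ measures the centrality of the start and $\tau_0L\le 2^{c\sqrt n}$. All these bounds are therefore tight already for linear programming.

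**Keywords:** interior-point method, affine scaling, Dikin steps, long-step method, lower bounds, linear programming, semidefinite programming

## 1. Introduction

Three iteration bounds recur in the theory of primal-dual methods for linear programming (LP). To reduce the duality gap by a factor $e^{-L}$, short-step and predictor-corrector methods take $O(\sqrt nL)$ iterations (Monteiro and Adler, 1989; Mizuno et al., 1993). The long-step method of Kojima et al. (1989) and the Dikin-type affine scaling method of Jansen et al. (1996) take $O(nL)$. The classical affine scaling method of Monteiro et al. (1990), which never centers, takes $O(nL^2)$.

De Klerk, Roos and Terlaky (1998) carried both affine scaling bounds over to semidefinite programming (SDP), for arbitrary strictly feasible starting points. They attributed the factor $\sqrt n$ lost by the Dikin-type method to its large neighbourhood. Later work recovered most or all of this factor in large neighbourhoods by changing the search direction (Peng et al., 2002; Ai and Zhang, 2005). That work does not tell us whether the original methods are really slower, or whether only their analysis is weak.

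The published lower bounds that we know do not settle the matter. Todd (1994) and Todd and Ye (1996) showed that affine scaling and long-step methods can need $\Omega(n^{1/3})$ iterations to reduce the gap by a constant factor. By repeating redundant constraints of a Klee–Minty cube, Deza et al. (2008) forced the central path to make $\sqrt n$ sharp turns, up to logarithmic factors. Mut and Terlaky (2014) used such cubes to obtain $\Omega(n^{1/2-\epsilon}L)$ for the predictor-corrector method. The bounds of Allamigeon et al. (2018) are exponential in $n$, but so is $L$ in their examples. None of these results separates $nL$ from $\sqrt nL$.

We show that all three bounds are tight for LP, and that they are three points on one curve. Within a fixed neighbourhood, the product of the number of iterations and the total amount of centering (plus one) must be of order $nL^2$ in the worst case.

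The examples borrow two devices. One is the repetition of a redundant constraint, as in Deza et al. (2008). The other is the folding by which Ben-Tal and Nemirovski (2001) approximate a disc with few inequalities (see also Kaibel and Pashkovich, 2011), used here with hyperbolic rotations. We prove that the ratio of two particular slacks then oscillates $\Omega(\sqrt nL)$ times. Following these oscillations in $K$ straight steps costs order $nL^2/K$ in centrality, and centering has to make up this loss.

### 1.1. The primal and dual problems

The lower bounds concern the LP pair
$$\text{(P)}\ \ \min\{c^Tx: Ax=b,\ x\ge0\},\qquad \text{(D)}\ \ \max\{b^Ty: A^Ty+z=c,\ z\ge0\},$$
with $x,z\in\mathbb R^n$. For a strictly feasible pair we put
$$w_i=x_iz_i,\qquad G=x^Tz,\qquad \mu=G/n .$$
If a strictly feasible pair exists, then every positive vector $w$ is the vector of products of some such pair (Megiddo, 1989). The pair is *central* if all $w_i$ are equal.

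In SDP the variables are positive semidefinite matrices $X,Z$ of order $n$, and $w_1,\dots,w_n$ are the eigenvalues of $XZ$. LP is the case of diagonal data and diagonal iterates.

### 1.2. The two parts of a step

Let $D\succ0$ be the Nesterov–Todd scaling matrix, defined by $DZD=X$. For a step from $(X,Z)$ to another strictly feasible pair $(X+\Delta X,Z+\Delta Z)$, put
$$V=D^{1/2}ZD^{1/2},\quad D_X=D^{-1/2}\Delta XD^{-1/2},\quad D_Z=D^{1/2}\Delta ZD^{1/2},\quad D_V=D_X+D_Z .$$
The matrices $D_X$ and $D_Z$ are the projections of $D_V$ on two complementary orthogonal subspaces. There is a unique decomposition
$$D_V=-\alpha V+E,\qquad \operatorname{Tr}(VE)=0 .$$
The first term is a classical affine scaling step of length $\alpha$, and the new gap is $(1-\alpha)G$. The second term does not affect the gap. We call it the *centering part*, and measure it by
$$\beta=\|V^{-1/2}EV^{-1/2}\|_2 .$$
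For LP this is
$$\beta=\max_i\Big|\frac{\Delta x_i}{x_i}+\frac{\Delta z_i}{z_i}+\alpha\Big| .\tag{1}$$

### 1.3. Centrality and total centering

As in de Klerk et al. (1998), centrality is measured by $\kappa=\max_iw_i/\min_iw_i$.

A *run* is any sequence of strictly feasible pairs, numbered $0,\dots,K$, with nonincreasing gaps. Its *total centering* is
$$B=\beta_0+\dots+\beta_{K-1}.$$
It is a *$\tau$-run* if $\kappa\le\tau$ at every iterate and $\beta_k\le\tau$ for every step. Nothing is assumed about how the steps are found. Without the bound on $\beta_k$, one could jump to the final central point in a single step.

### 1.4. The algorithms and the results

For LP the three methods take steps satisfying
$$z_i\Delta x_i+x_i\Delta z_i=\begin{cases}-\lambda w_i&\text{(classical affine scaling)},\\ -\lambda w_i^2/\|w\|&\text{(Dikin-type affine scaling)},\\ \lambda(\sigma\mu-w_i)&\text{(path following)}.\end{cases}$$
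The steplength $\lambda>0$ is common to the primal and the dual, and may be chosen afresh at each iteration.

We prove the following for large $n$ and $1\le L\le2^{c\sqrt n}$, with the neighbourhood parameters fixed.

- On a suitable LP, every $\tau$-run that reduces the gap from $2$ to $2e^{-L}$ has $K=\Omega(\sqrt nL+nL^2/(1+B))$ (Theorem 5.1). For $\tau\ge2$ this is best possible for every budget $B$ (Theorem 5.2).
- The Dikin-type method can need $\Omega(nL)$ iterations, whatever steplengths it uses to keep $\kappa\le\tau$ (Theorem 6.1).
- The long-step method, with $\sigma$ bounded away from $0$ and $1$, can need $\Omega(nL)$ iterations, whatever steplengths $\lambda\le1$ it uses to keep $\min_iw_i\ge\gamma\mu$ (Theorem 6.2).
- If $\tau_0L\le2^{c\sqrt n}$, the classical method started at $\kappa=\tau_0$ can need $\Omega(\tau_0nL^2)$ iterations, whatever steplengths it uses to keep $\kappa\le3\tau_0$ (Theorem 6.3).

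Section 2 constructs the examples, and Section 3 proves the oscillation. Section 4 accounts for the resulting loss of centrality. The trade-off follows in Section 5, and the three algorithms are treated in Section 6.

### 1.5. Notation

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_2$ for the spectral norm. The index $i$ refers to variables, $j$ to levels of the construction and $k$ to iterations. In complexity statements $c$ is a positive constant; no effort is made to optimize it.

## 2. A family of folded linear programs

Let $L\ge1$ and $0<\delta\le10^{-5}$, and put
$$d=\Big\lfloor\log_2\frac L{2\delta}\Big\rfloor,\qquad \omega=4(d+1)\delta^2 .$$
We assume throughout that
$$(d+1)\delta^2\le10^{-10},\qquad 4(d+1)\le n .\tag{2}$$
Thus $\sqrt\omega\le2\cdot10^{-5}$, $L/4<2^d\delta\le L/2$ and $d\ge15$.

Set $R_d=\delta$. For $j=d-1,\dots,0$ choose any
$$\theta_j\in[R_{j+1}-\delta/2,\ R_{j+1}]\quad\text{and put}\quad R_j=R_{j+1}+\theta_j .$$
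The reader may take $\theta_j=R_{j+1}$. The extra freedom serves only to obtain short rational data (Note 1). We have $R_j\le 2R_{j+1}$ and
$$R_j-\delta/2\ge2(R_{j+1}-\delta/2),\tag{3}$$
so that $L/8<R_0\le L/2$.

The free variables of (D) are $y_0,\eta_1,\dots,\eta_d$. Define affine functions of them by $\xi_0=(1+y_0)/2$, $\eta_0=(1-y_0)/2$ and
$$\xi_{j+1}=\xi_j\cosh\theta_j-\eta_j\sinh\theta_j,\qquad \zeta_j=\eta_j\cosh\theta_j-\xi_j\sinh\theta_j\qquad(0\le j<d).$$
Problem (D) is to maximize $-y_0$ subject to the $2d+2$ *light* constraints
$$\eta_0\ge0,\qquad \eta_{j+1}\pm\zeta_j\ge0\quad(0\le j<d),\qquad \xi_d\tanh\delta-\eta_d\ge0,$$
and $n-2d-2$ copies of the *heavy* constraint $\xi_d\ge0$. The left-hand sides are the slacks $z_i$, and (P) is the corresponding primal problem. The heavy constraint is redundant, and its role is to bend the central path.

**Lemma 2.1.** *At every point satisfying the light constraints one can write*
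$$(\xi_j,\eta_j)=r_j(\cosh\varphi_j,\sinh\varphi_j),\qquad r_j>0,\quad 0\le\varphi_j\le R_j .$$
*Moreover,*
$$\varphi_{j+1}\ge|\varphi_j-\theta_j|,\qquad r_{j+1}\cosh\varphi_{j+1}=r_j\cosh(\varphi_j-\theta_j),\tag{4}$$
$$e^{-\varphi_0}=\sqrt{y_0}=r_0\ge r_1\ge\dots\ge r_d\ge\xi_d/\cosh\delta .\tag{5}$$

**Proof:** All $\eta_j$ are nonnegative. The vector $(\xi_{j+1},\zeta_j)$ is the image of $(\xi_j,\eta_j)$ under a hyperbolic rotation, and $|\zeta_j|\le\eta_{j+1}$. If $(\xi_d,\eta_d)$ were zero, all $(\xi_j,\eta_j)$ would therefore be zero, contrary to $\xi_0+\eta_0=1$.

Hence $(\xi_d,\eta_d)$ lies in the open cone $\xi>|\eta|$, with $\varphi_d\le\delta$. By backward induction every $(\xi_j,\eta_j)$ lies in that cone, and
$$(\xi_{j+1},\zeta_j)=r_j\big(\cosh(\varphi_j-\theta_j),\ \sinh(\varphi_j-\theta_j)\big).$$
This gives (4), and with it $r_{j+1}\le r_j$ and $\varphi_j\le\theta_j+\varphi_{j+1}\le R_j$. Finally, $r_0^2=\xi_0^2-\eta_0^2=y_0$ and $r_0e^{\varphi_0}=\xi_0+\eta_0=1$. $\square$

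To *fold exactly from level $j$* means to keep $y_0,\eta_1,\dots,\eta_j$ and to set $\eta_{l+1}=|\zeta_l|$ successively for $l=j,\dots,d-1$.

**Lemma 2.2.** *Folding a feasible point of (D) exactly from level $j$ gives a feasible point with $\xi_d\ge r_j$. For any $y_0\in[e^{-2R_0},1]$, folding exactly from level $0$ gives a feasible point with $\xi_d\ge\sqrt{y_0}$. Both (P) and (D) are strictly feasible.*

**Proof:** An exact fold keeps $r_l$ and maps $\varphi_l\in[0,R_l]$ to $|\varphi_l-\theta_l|\in[0,R_{l+1}]$. This proves the first two claims.

Under exact folding, $\varphi_d$ is a piecewise linear function of $\varphi_0$ with slopes $\pm1$. So $\varphi_d<\delta$ for some $\varphi_0\in(0,R_0)$. Setting instead $\eta_{l+1}=|\zeta_l|+\epsilon$, with $\epsilon>0$ small, makes every constraint strict.

The feasible set of (D) is bounded, by Lemma 2.1. Therefore $A$ has full row rank and $A\bar x=0$ for some $\bar x>0$. Adding a large multiple of $\bar x$ to a solution of $Ax=b$ gives a strictly feasible point of (P). $\square$

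## 3. Oscillation near the central path

Call a strictly feasible pair *admissible* if $w_i\le\delta^2G$ for every light $i$. Let $P$ be the sum of the heavy variables $x_i$. The heavy products add up to $P\xi_d$, so an admissible pair satisfies
$$P\xi_d\ge(1-\omega/2)G .\tag{6}$$
We shall compare the pair with other feasible points of (D), marked by a prime, through the identity
$$y_0'-y_0=x^T(z'-z).\tag{7}$$
The first comparison shows that all folds are nearly exact.

**Lemma 3.1.** *An admissible pair satisfies*
$$\frac{\sqrt{y_0}}{1+\omega}\le\xi_d\le(1+\omega)\sqrt{y_0},\tag{8}$$
$$0\le\varphi_{j+1}-|\varphi_j-\theta_j|\le4(d-j)\delta\qquad(0\le j<d).\tag{9}$$

**Proof:** Fold exactly from level $j$. This keeps $y_0$ and changes at most $2(d-j)+1$ light slacks, all of which remain nonnegative. By (7) and Lemma 2.2,
$$0\ge P(r_j-\xi_d)-\big(2(d-j)+1\big)\delta^2G .$$
Since $G\le2P\xi_d$, we obtain
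$$r_j\le\big(1+(4(d-j)+2)\delta^2\big)\xi_d .$$
For $j=0$ this and (5) give (8). For general $j$ they give $r_j/r_{j+1}\le1+(4(d-j)+3)\delta^2$.

Let $\epsilon=\varphi_{j+1}-|\varphi_j-\theta_j|\ge0$. Then $\cosh\varphi_{j+1}\ge\cosh(\varphi_j-\theta_j)\cosh\epsilon$, so (4) yields $1+\epsilon^2/2\le r_j/r_{j+1}$. Hence $\epsilon^2\le(8(d-j)+6)\delta^2\le16(d-j)^2\delta^2$. $\square$

The second comparison shows that the gap nearly determines $y_0$.

**Lemma 3.2.** *If an admissible pair has $2e^{-2R_0}\le G\le2$, then*
$$\Big|\sqrt{2y_0/G}-1\Big|\le\sqrt{2\omega}.$$

**Proof:** Put $s=\sqrt{G/2}$ and $v=\sqrt{y_0}/s$. Apply (7) to the exactly folded point with $y_0'=s^2$. Since $x^Tz'\ge Ps$ and $x^Tz=2s^2$,
$$s^2-y_0\ge Ps-2s^2 .$$
By (6) and (8), $P\sqrt{y_0}\ge(1-2\omega)G$. Substitution gives $v^2+2(1-2\omega)/v\le3$, which is the same as
$$(v-1)^2(v+2)\le4\omega .\qquad\square$$

Now fix
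$$G_*=2.01\,e^{-2R_0},\qquad p=d-12,\qquad M=2^{p-1},\qquad Q=\frac{\eta_{p+1}+\zeta_p}{\eta_{p+1}-\zeta_p}.$$
Thus $Q$ is the ratio of two light slacks, and
$$G_*>2e^{-L},\qquad M\ge2^{-15}L/\delta .\tag{10}$$
A *swing* of a curve is a parameter interval with $Q\ge3$ at one end and $Q\le1/3$ at the other.

**Theorem 3.1.** *Every continuous curve of admissible pairs from gap $2$ to gap $G_*$ has at least $M$ swings with disjoint interiors. If the curve consists of $K$ polynomial arcs of degree at most $r$, then $rK\ge M$.*

**Proof:** By Lemma 3.2 and (5), $\varphi_0$ increases between the two ends of the curve by at least
$$R_0-0.003\ge\tfrac{15}{16}R_0 .$$

For $j=0,\dots,p$ we partition the parameter interval into $2^j$ intervals, some possibly degenerate. Let $S_j$ be the sum, over these intervals, of the absolute difference between the two end values of $\varphi_j$. We start with the whole interval, so $S_0\ge\frac{15}{16}R_0$.

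To pass from $j$ to $j+1$, split each interval in two. If $\theta_j$ lies between the end values of $\varphi_j$, split at a point where $\varphi_j=\theta_j$. Otherwise split at an endpoint. Over the new partition, the absolute increments of $|\varphi_j-\theta_j|$ add up to exactly $S_j$. By (9), replacing this function by $\varphi_{j+1}$ changes each increment by at most $4(d-j)\delta$. Therefore
$$S_{j+1}\ge S_j-2^{j+3}(d-j)\delta .$$

The total loss up to level $p$ is at most
$$2^{p+3}\delta\sum_{l\ge1}2^{-l}(12+l)=112\cdot2^p\delta .$$
By (3), $R_0\ge2^p(R_p-\delta/2)$ and $R_p\ge2048\,\delta$. It follows that
$$S_p\ge2^p\big(\tfrac{15}{16}R_p-113\,\delta\big)\ge\tfrac78\,2^pR_p .$$

Each of the $2^p$ increments of $\varphi_p$ is at most $R_p$ in absolute value. So at least $M$ of them are at least $\frac34R_p$. On such an interval, $\varphi_p\le\frac14R_p$ at one end and $\varphi_p\ge\frac34R_p$ at the other. Since $|\theta_p-R_p/2|\le\delta/4$, the two end values of $\varphi_p-\theta_p$ have opposite signs and absolute values above $48\delta$.

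At either end, (9) now gives $\varphi_{p+1}\le2|\varphi_p-\theta_p|$, and so
$$\frac{\eta_{p+1}}{|\zeta_p|}=\frac{\tanh\varphi_{p+1}}{\tanh|\varphi_p-\theta_p|}\le2 .$$
As $\zeta_p$ has the sign of $\varphi_p-\theta_p$, the interval is a swing.

For the last claim, take the first zero of $\zeta_p$ in each of these swings. The $M$ zeros are distinct. Each is a zero on an arc where $\zeta_p$ is a nonzero polynomial of degree at most $r$. Hence $M\le rK$. $\square$

**Corollary 3.1.** *For each $\tau\ge1$ there is $c>0$ such that, for all large $n$ and $1\le L\le2^{cn}$, some LP with $n$ variables has the following property. Every continuous curve of strictly feasible pairs from gap $2$ to gap $2e^{-L}$ that satisfies $\max_iw_i\le\tau\mu$, and consists of $K$ polynomial arcs of degree at most $r$, has $K\ge c\sqrt nL/r$.*

**Proof:** Take $\delta=\sqrt{\tau/n}$. Then $d\le cn+\log_2n$, so (2) holds for small $c$ and large $n$. The curve is admissible, and Theorem 3.1 and (10) apply. $\square$

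## 4. The loss of centrality along a run

Counting arcs cannot give more than order $\sqrt nL$. To go further we examine what the swings do to the products $w_i$.

For a step from $(x,z)$ to $(x^+,z^+)$, define $u_i>0$ and $t_i\in(-1,1)$ by
$$x_i^+/x_i=u_i(1+t_i),\qquad z_i^+/z_i=u_i(1-t_i).$$
By (1),
$$|2(u_i-1)+\alpha|\le\beta .\tag{11}$$
Put
$$f_i=\ln\frac{u_i^2}{1-\alpha},\qquad \ell_i=-\ln(1-t_i^2)\ge t_i^2 .$$
Then
$$\ln\frac{w_i^+}{G^+}-\ln\frac{w_i}{G}=f_i-\ell_i .\tag{12}$$
For $0\le\alpha\le\frac12$, the inequalities $\ln u_i\le u_i-1$ and $-\ln(1-\alpha)\le\alpha+\alpha^2$ give
$$f_i\le\beta+\alpha^2 .\tag{13}$$
So any change in $x_i/z_i$ lowers the share $w_i/G$ through the term $\ell_i$. Only centering and the term $\alpha^2$ can raise it again. The next two lemmas show that $\alpha^2$ is negligible on our examples.

**Lemma 4.1.** *Consider a step with $\alpha\ge0$ from a pair with $G_*\le G\le2$ and $w_i\le\delta^2G/4$ for all light $i$. Let $\nu$ be the largest of the numbers $|\Delta x_i|/x_i$ and $|\Delta z_i|/z_i$ with $i$ light. Then $\alpha\le30\sqrt\omega\,\nu$.*

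**Proof:** Assume $\alpha>0$. Let $h$ be the largest number with $h\nu\le\frac12$ and $h\alpha\le10^{-3}$; it may exceed $1$. Consider the three points obtained by taking $0$, $h/2$ and $h$ times the step.

At these points the light variables are positive, so $\xi_d>0$ by Lemma 2.1. The gaps lie in $[0.999G,G]\subset[2e^{-2R_0},2]$, and the light products are at most $\frac9{16}\delta^2G$. In particular the light products add up to less than the gap, so $P>0$. The heavy columns of $A$ are equal, and we may therefore replace the heavy $x_i$ by their mean. This makes all three points admissible.

Let $r$ and $r'$ be the values of $\sqrt{y_0}$ at the first and last point. Both $y_0$ and $\xi_d$ are affine along the line, so (8), applied at all three points, gives
$$\sqrt{\frac{r^2+r'^2}2}\le(1+\omega)^2\,\frac{r+r'}2 .$$
After squaring, this becomes
$$\Big(\frac{r-r'}{r+r'}\Big)^2\le(1+\omega)^4-1\le(2.1)^2\omega .$$
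Thus $r'/r\ge1-4.2\sqrt\omega$. By Lemma 3.2,
$$\sqrt{1-h\alpha}\ge\frac{r'}r\cdot\frac{1-\sqrt{2\omega}}{1+\sqrt{2\omega}}\ge1-7.5\sqrt\omega .$$
Hence $h\alpha\le15\sqrt\omega<10^{-3}$. By the choice of $h$ we must have $h\nu=\frac12$, and the result follows. $\square$

Let $\bar\beta\ge0$ satisfy
$$(1+\bar\beta)(d+1)\delta\le10^{-5}.\tag{14}$$
Call a run *regular* if all $\beta_k\le\bar\beta$ and each of the iterates $0,\dots,K-1$ satisfies
$$G_*\le G\le2,\qquad \frac{w_i}G\le\frac{\delta^2}{4(1+\bar\beta)^2}\quad\text{for all light }i.\tag{15}$$

**Lemma 4.2.** *Consider a regular run. Let $H\ge0$ be such that the final value of each light share $w_i/G$ is at least $e^{-H}$ times its initial value. Then:*

*(a) $\alpha_k\le62(1+\bar\beta)\sqrt{d+1}\,\delta\le10^{-3}$ for all $k$, and the polygon through the iterates consists of admissible pairs;*

*(b) $\Gamma:=\sum_k\alpha_k^2\le(H+B)/100$;*

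*(c) $\sum_k\ell_{k,i}\le H+B+\Gamma$ and $\sum_k|f_{k,i}|\le H+2B+2\Gamma$ for every light $i$.*

**Proof:** Consider one step, and let $T<1$ be the largest $|t_i|$ with $i$ light. By (11),
$$|u_i(1\pm t_i)-1|\le\frac{\alpha+\beta}2+\Big(1+\frac\beta2\Big)|t_i| ,$$
so $\nu\le\alpha/2+\beta+T$. Lemma 4.1 then gives
$$\alpha\le31\sqrt\omega\,(\beta+T)=62\sqrt{d+1}\,\delta\,(\beta+T),\tag{16}$$
which proves the bound in (a).

Along the segment of the step, the arithmetic–geometric mean inequality bounds the $i$th product by $(1+\bar\beta/2)^2w_i$. The gap stays above $G/2$. By (15) the segment is admissible.

Next, sum (12) over the run to get $\sum_k\ell_{k,i}\le H+\sum_kf_{k,i}$. By (13), the positive $f_{k,i}$ add up to at most $B+\Gamma$. This proves the first inequality of (c). It also shows that $\sum_kf_{k,i}\ge-H$, which proves the second.

Finally, square (16) and use $T^2\le\sum_{i\text{ light}}\ell_i$. Summing over $k$ and applying (c) and (14), we find
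$$\Gamma\le8000(d+1)\delta^2\big[\bar\beta B+(2d+2)(H+B+\Gamma)\big]\le10^{-5}(H+B+\Gamma).$$
This implies (b). $\square$

**Lemma 4.3.** *If a regular run starts at gap $2$ and ends at a gap of at most $G_*$, then, with $H$ as in Lemma 4.2,*
$$K\ge M,\qquad K(1+H+B)\ge M^2/8 .$$

**Proof:** By Lemma 4.2(a), Theorem 3.1 applies to an initial part of the polygon. This gives $K\ge M$.

On each segment $Q$ is a ratio of positive affine functions, and is therefore monotone. Each swing changes $\ln Q$ by at least $\ln9>2$. Hence, writing $Q_k$ for the value at iterate $k$,
$$2M\le\sum_k|\ln Q_{k+1}-\ln Q_k| .$$
Number the slacks so that $Q=z_1/z_2$. In one step,
$$\ln Q^+-\ln Q=\tfrac12(f_1-f_2)+\ln(1-t_1)-\ln(1-t_2).$$
We also have $|\ln(1-t_i)|\le|t_i|+\ell_i\le\sqrt{\ell_i}+\ell_i$. This is clear for $t_i\le0$, and for $t_i>0$ it follows from $-\ln(1-t_i)=\ell_i+\ln(1+t_i)$.

Put $F=1+H+B$. By Lemma 4.2, $\sum_k\ell_{k,i}\le2F$ and $\sum_k|f_{k,i}|\le3F$ for $i=1,2$. The Cauchy–Schwarz inequality now gives
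$$2M\le3F+2\big(\sqrt{2FK}+2F\big)=7F+\sqrt{8FK}.$$
If $F\le M/7$, then $FK\ge M^2/8$. If $F>M/7$, then $FK>M^2/7$ because $K\ge M$. $\square$

## 5. The trade-off between iterations and centering

In each application below, $\bar\beta$ and a constant $C$ are fixed, and
$$\delta\le C/\sqrt n,\qquad L/\delta\le n\,2^{c\sqrt n}.$$
Then $d\le c\sqrt n+\log_2n$. So (2) and (14) hold once $c$ is small enough and $n$ is large enough, and we do not check them again.

**Theorem 5.1.** *For each $\tau>1$ there is $c>0$ such that, for all large $n$ and $1\le L\le2^{c\sqrt n}$, some LP with $n$ variables has the following property. Every $\tau$-run that starts at gap $2$, for instance at the central point, and ends at a gap of at most $2e^{-L}$ satisfies*
$$K\ge c\Big(\sqrt n\,L+\frac{nL^2}{1+B}\Big).$$

**Proof:** Take $\bar\beta=\tau$ and $\delta^2=4\tau(1+\tau)^2/n$. Stop the run at its first iterate with $G\le G_*$, which exists by (10). This increases neither $K$ nor $B$.

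Since $\kappa\le\tau$, all shares $w_i/G$ lie between $1/(\tau n)$ and $\tau/n$. The stopped run is therefore regular, and we may take $H=2\ln\tau$. Lemma 4.3 and (10) give the result. $\square$

The matching upper bound holds for SDP as well as LP. Its proof is the usual short-step analysis (Monteiro and Adler, 1989; Sturm and Zhang, 1999), with the centering kept as small as that analysis permits.

**Theorem 5.2.** *Let a central pair of an LP or SDP of order $n$ be given, and let $L\ge1$ and $B_0\ge0$. There is a $2$-run from this pair that reduces the gap by a factor $e^{-L}$ or better and has*
$$B\le B_0,\qquad K\le\Big\lceil4\sqrt n\,L+\frac{7nL^2}{1+B_0}\Big\rceil .$$

**Proof:** Let $K$ be the stated integer and $\alpha=L/K$, so that $n\alpha^2\le\frac1{16}$. Take $K$ steps with
$$D_V=-\alpha V+\rho(\mu V^{-1}-V),$$
where $\rho=0$ if $B_0\le\frac34$, and $\rho=8n\alpha^2\le\frac12$ otherwise. We show by induction that the steps are strictly feasible and that $\psi:=\|V^2/\mu-I\|$ stays at most $\frac14$.

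The new product $X^+Z^+$ is similar to $(V+D_X)(V+D_Z)=Y+S$, where $Y$ is symmetric and $S$ is skew-symmetric. With $\mu^+=(1-\alpha)\mu$,
$$Y-\mu^+I=(1-\alpha-\rho)(V^2-\mu I)+\tfrac12(D_XD_Z+D_ZD_X).$$
By orthogonality, the last term has norm at most $\frac12\|D_V\|^2\le\frac12\mu(n\alpha^2+2\rho^2\psi^2)$. Therefore
$$\|Y/\mu^+-I\|\le(1-\rho)\psi+n\alpha^2+2\rho^2\psi^2 .\tag{17}$$

If $\rho=8n\alpha^2$, the right-hand side is at most $\frac14-\frac\rho8+\frac{\rho^2}8\le\frac14$. If $\rho=0$, the bound grows by $n\alpha^2$ per step from its initial value $0$, and $Kn\alpha^2=nL^2/K\le\frac14$.

The same estimates hold for any fraction of the step. So $Y\succ0$ throughout the step, $Y+S$ is never singular, and $X$ and $Z$ remain positive definite. The new eigenvalues satisfy
$$\sum_i(w_i^+-\mu^+)^2=\operatorname{Tr}\big((Y-\mu^+I+S)^2\big)=\|Y-\mu^+I\|^2-\|S\|^2 .$$
Thus (17) bounds the new value of $\psi$, which completes the induction.

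It follows that $\kappa\le\frac53$ and $\beta_k\le\rho/3$ throughout. Hence either $B=0$, or $B_0>\frac34$ and
$$B\le\frac{3nL^2}K\le\frac37(1+B_0)\le B_0 .$$
The gap is multiplied by $(1-L/K)^K\le e^{-L}$. For an LP all iterates are diagonal. $\square$

In the worst case, then, a $\tau$-run achieves $O(\sqrt nL)$ iterations only by doing $\Omega(\sqrt nL)$ units of centering. With $O(L)$ units it needs order $nL$ iterations, and with $O(1)$ units it needs order $nL^2$.

## 6. Complexity of the three algorithms

### 6.1. The Dikin-type method

With a fixed steplength, this method keeps $\kappa\le\tau$ and needs $O(\tau nL)$ iterations (de Klerk et al., 1998, Theorem 4.1). No line search improves the order in $n$ and $L$.

**Theorem 6.1.** *For each $\tau>1$ there is $c>0$ such that, for all large $n$ and $1\le L\le2^{c\sqrt n}$, there are an LP with $n$ variables and a central starting pair with the following property. For all steplengths that keep $\kappa\le\tau$ at the iterates, the Dikin-type method needs at least $cnL$ iterations to reduce the gap by a factor $e^{-L}$.*

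**Proof:** A Dikin step has $\alpha=\lambda\|w\|/G\in(0,1)$ and
$$\frac{\Delta x_i}{x_i}+\frac{\Delta z_i}{z_i}=-\alpha\,\frac{w_iG}{\|w\|^2}.$$
The number $\|w\|^2/G$ is a weighted mean of the products, so the last fraction lies in $[1/\tau,\tau]$. Thus $\beta\le\tau\alpha$, and the iterates form a $\tau$-run.

Stop as soon as the required reduction is reached. The $\alpha_k$ of all steps but the last add up to less than $L$, so $B\le\tau(L+1)$. Now apply Theorem 5.1. $\square$

The proof uses only that $\beta_k\le\tau\alpha_k$. By Theorem 5.2, order $\sqrt nL$ is attainable inside the neighbourhood $\kappa\le2$. So the lost factor $\sqrt n$ is real, and it comes from a direction whose centering is at most proportional to its progress.

### 6.2. The long-step path following method

Fix $0<\gamma<1$ and $0<\sigma_{\min}\le\sigma_{\max}<1$. At each iteration the method chooses $\sigma\in[\sigma_{\min},\sigma_{\max}]$ and a steplength $\lambda\in(0,1]$ such that the new pair is strictly feasible and satisfies $\min_iw_i\ge\gamma\mu$. With the longest such step it needs $O(nL)$ iterations (Kojima et al., 1989; Wright, 1997, Chapter 5). This neighbourhood does not bound $w_i/\mu$ above by a constant, so that bound has to be proved.

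**Theorem 6.2.** *There is $c=c(\gamma,\sigma_{\min},\sigma_{\max})>0$ such that, for all large $n$ and $1\le L\le2^{c\sqrt n}$, there are an LP with $n$ variables and a central starting pair with the following property. For all permitted choices of $\sigma$ and $\lambda$, the long-step method needs at least $cnL$ iterations to reduce the gap by a factor $e^{-L}$.*

**Proof:** Take $\bar\beta=1/\gamma$ and $\delta^2=8(1+\bar\beta)^2/n$. Start at the central pair with gap $2$, and stop at the first iterate with $G\le G_*$. A step has
$$\alpha=\lambda(1-\sigma),\qquad \beta=\lambda\sigma\max_i\Big|\frac\mu{w_i}-1\Big|\le\frac\lambda\gamma\le\bar\beta .$$

We claim that $w_i\le2\mu$ at every iterate. Suppose this holds at the beginning of a step. Then (15) holds there, and Lemma 4.2(a), applied to this single step, gives $\alpha=O(\sqrt{d/n})=O(n^{-1/4})$. For large $n$ it follows that $\lambda\le\gamma\sigma_{\min}$.

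By the arithmetic–geometric mean inequality and $\gamma\mu\le w_i\le2\mu$,
$$w_i^+\le(1-\lambda)w_i+\lambda\sigma\mu+\lambda^2\frac{(\sigma\mu-w_i)^2}{4w_i}\le\Big(2(1-\lambda)+\lambda\sigma+\frac{\lambda^2}\gamma\Big)\mu\le2(1-\lambda+\lambda\sigma)\mu=2\mu^+ .$$
This proves the claim, so the run is regular.

We may take $H=\ln(1/\gamma)$. As before $\sum_k\alpha_k\le L+1$, whence
$$B\le\frac{L+1}{\gamma(1-\sigma_{\max})}.$$
Lemma 4.3 and (10) give $K\ge cnL$. $\square$

### 6.3. The classical affine scaling method

From a pair with $\kappa\le\tau_0$, the steplength $1/(\tau_0nL)$ keeps $\kappa\le3\tau_0$ and gives $O(\tau_0nL^2)$ iterations (de Klerk et al., 1998, Lemma 6.4 and Theorem 6.1). This is optimal in all three parameters.

**Theorem 6.3.** *There is an absolute constant $c>0$ such that, for all large $n$ and all $\tau_0,L\ge1$ with $\tau_0L\le2^{c\sqrt n}$, there are an LP with $n$ variables and a starting pair with $\kappa=\tau_0$ with the following property. For all steplengths that keep $\kappa\le3\tau_0$ at the iterates, classical primal-dual affine scaling needs at least $c\,\tau_0nL^2$ iterations to reduce the gap by a factor $e^{-L}$.*

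**Proof:** Here $B=0$. Take $\bar\beta=0$ and $\delta^2=12/(\tau_0n)$. Start at the pair with gap $2$ whose light products are equal and whose heavy products are $\tau_0$ times as large. Stop at the first iterate with $G\le G_*$.

At least half of the variables are heavy, so the initial light shares are at most $2/(\tau_0n)$. The condition $\kappa\le3\tau_0$ keeps all shares at least $1/(3\tau_0n)$. Thus $H=\ln6$ is valid for every initial part of the run.

Suppose that iterates $0,\dots,k-1$ satisfy (15). Lemma 4.2(b), applied to the first $k$ steps, gives $\Gamma\le0.02$. By (12) and (13), the light shares at iterate $k$ are at most
$$\frac{2e^{0.02}}{\tau_0n}<\frac3{\tau_0n}=\frac{\delta^2}4 .$$
By induction the run is regular. Lemma 4.3 and (10) now give $K\ge M^2/24\ge c\,\tau_0nL^2$. $\square$

With Nesterov–Todd scaling, each of the three methods produces diagonal iterates from diagonal data and a diagonal start. Theorems 6.1–6.3 therefore hold for their SDP versions as well.

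## Notes

1. The examples of Theorems 5.1, 6.1 and 6.2 can be given short rational data. The proofs allow $\delta$ to be increased by any factor up to $2$, so we may take $e^\delta=1+1/q$ with an integer $q\le\sqrt n$. Each $e^{\theta_j}$ can then be a multiple of $1/(4q)$, of length $O(\theta_j+\log n)$ bits. In the variables $y_0,\xi_2,\dots,\xi_d,\eta_d$, each constraint has at most three nonzero coefficients and involves at most two consecutive $\theta_j$. Since $\sum_j\theta_j\le L/2$, the input length is $O(L+n\log(nL))$. For $L\ge n\log n$ the lower bounds thus remain valid when $L$ is read as the input length.

2. The upper bound on the products in Corollary 3.1 cannot be replaced by a lower bound. The segment between the central pairs with parameters $\mu$ and $\mu/2$ stays in the neighbourhood of Section 6.2 with $\gamma=\frac12$. So $O(L)$ segments always suffice there, and Theorem 6.2 could not be proved by counting segments.

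3. Some restriction on $L$ is unavoidable in lower bounds for general path following on LP. The method of Allamigeon et al. (2022) reaches the end of the central path of any LP in $O(2^nn^{1.5}\log n)$ iterations.

4. Theorem 5.1 allows different primal and dual steplengths, whose difference then contributes to $B$. The theorems of Section 6 assume a common steplength. Nothing is claimed for infeasible methods, or for methods that first remove the repeated constraint.

## References

Ai, W. and Zhang, S. (2005). An $O(\sqrt nL)$ iteration primal-dual path-following method, based on wide neighborhoods and large updates, for monotone LCP. *SIAM J. Optim.* 16, 400–417.

Allamigeon, X., Benchimol, P., Gaubert, S. and Joswig, M. (2018). Log-barrier interior point methods are not strongly polynomial. *SIAM J. Appl. Algebra Geom.* 2, 140–178.

Allamigeon, X., Dadush, D., Loho, G., Natura, B. and Végh, L.A. (2022). Interior point methods are not worse than Simplex. arXiv:2206.08810.

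Ben-Tal, A. and Nemirovski, A. (2001). On polyhedral approximations of the second-order cone. *Math. Oper. Res.* 26, 193–205.

de Klerk, E., Roos, C. and Terlaky, T. (1998). Polynomial primal-dual affine scaling algorithms in semidefinite programming. *J. Comb. Optim.* 2, 51–69.

Deza, A., Nematollahi, E. and Terlaky, T. (2008). How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds. *Math. Program.* 113, 1–14.

Jansen, B., Roos, C. and Terlaky, T. (1996). A polynomial primal-dual Dikin-type algorithm for linear programming. *Math. Oper. Res.* 21, 341–353.

Kaibel, V. and Pashkovich, K. (2011). Constructing extended formulations from reflection relations. In *Integer Programming and Combinatorial Optimization*, Springer.

Kojima, M., Mizuno, S. and Yoshise, A. (1989). A primal-dual interior point algorithm for linear programming. In *Progress in Mathematical Programming*, Springer, 29–47.

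Megiddo, N. (1989). Pathways to the optimal set in linear programming. In *Progress in Mathematical Programming*, Springer, 131–158.

Mizuno, S., Todd, M.J. and Ye, Y. (1993). On adaptive-step primal-dual interior-point algorithms for linear programming. *Math. Oper. Res.* 18, 964–981.

Monteiro, R.D.C. and Adler, I. (1989). Interior path following primal-dual algorithms. Part I: Linear programming. *Math. Program.* 44, 27–41.

Monteiro, R.D.C., Adler, I. and Resende, M.G.C. (1990). A polynomial-time primal-dual affine scaling algorithm for linear and convex quadratic programming and its power series extension. *Math. Oper. Res.* 15, 191–214.

Mut, M. and Terlaky, T. (2014). A tight iteration-complexity upper bound for the MTY predictor-corrector algorithm via redundant Klee–Minty cubes. Technical report, Lehigh University.

Peng, J., Roos, C. and Terlaky, T. (2002). Self-regular functions and new search directions for linear and semidefinite optimization. *Math. Program.* 93, 129–171.

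Sturm, J.F. and Zhang, S. (1999). Symmetric primal-dual path-following algorithms for semidefinite programming. *Appl. Numer. Math.* 29, 301–315.

Todd, M.J. (1994). A lower bound on the number of iterations of primal-dual interior-point methods for linear programming. In *Numerical Analysis 1993*, Longman.

Todd, M.J. and Ye, Y. (1996). A lower bound on the number of iterations of long-step primal-dual linear programming algorithms. *Ann. Oper. Res.* 62, 233–252.

Wright, S.J. (1997). *Primal-Dual Interior-Point Methods.* SIAM, Philadelphia.
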